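# Per-User Amplification of Shuffled Laplace Reports Is Equivalent to Anonymity

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Shuffling noisy reports strengthens their differential privacy (DP) guarantee (Erlingsson et al., 2019; Cheu et al., 2019; Balle et al., 2019; Feldman et al., 2022). The standard analyses concern the worst dataset, and they rely on a random component that all reports have in common. This component is negligible when the noise only hides *small* changes to a user's data. Some reports then blend in and others stand out, so each user receives a different guarantee.

The paper *Per-User Histograms In the Shuffle Model* (henceforth PUH) studies this situation for histograms with Laplace noise. It bounds a user's amplification through the size and the $\ell_1$ diameter of her group. This is a sufficient condition, and it leaves open how much privacy a given user really gets.

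Our question is therefore: *"Which property of the dataset and the shuffler determines the amplification of an individual user?"* We show that it is her anonymity. Let $m_k$ be the server's posterior probability that the $k$-th shuffled report is hers, and let $\epsilon\le 1$ be her privacy parameter before shuffling.

- **Equivalence.** Her privacy loss behaves like $\epsilon\sum_k \pm m_k$ with independent random signs. The comparison holds in both directions, for every $\delta$, every dataset, and every shuffler that is independent of the noise (Theorem 1). It loses only universal constants and a constant factor in the fraction of honest users.
- **An explicit formula.** For the uniform shuffler, the $m_k$ are ratios of permanents. Nevertheless, her mean squared privacy loss is characterized by a simple sum over the other users, up to the same losses and a factor of $2$ in the noise scale (Theorems 2 and 3). The factor $2$ is optimal (Theorem 4).
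- **Estimation.** PUH suggests that the shuffler estimate the amplified parameter from the noisy reports. We show that this is impossible in high dimension (Theorem 5).

None of the constants depends on the number of users, the number of bins, or the diameter of the data. We know of no earlier two-sided characterization of per-user amplification on arbitrary datasets.

## 2 Preliminary

**Notations.** Histograms are normalized, so they are probability vectors in $\mathbb R^d$ with $d\ge2$. We ignore rounding to integer counts. We write $x_+=\max(x,0)$ and $\|Y\|_q=(\mathbb E|Y|^q)^{1/q}$. The variables $r_1,r_2,\dots$ are uniform random signs, independent of each other and of everything else. The letter $C$ denotes a universal constant.

**Definition 1** ($c$-Neighbors)**.** *For $c\in(0,1]$, a histogram $H'$ is a $c$-neighbor of $H$ if $\|H'-H\|_1\le c$. It is* heavy *if, in addition, some bin changes by at least $c/2$.*

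Every histogram has a heavy neighbor: move mass $c/2$ into its lightest bin.

**Definition 2** (Indistinguishability)**.** *Distributions $P,P'$ are $(\epsilon',\delta)$-indistinguishable if $P(E)\le e^{\epsilon'}P'(E)+\delta$ and $P'(E)\le e^{\epsilon'}P(E)+\delta$ for all events $E$.*

**Definition 3** (Convex Domination)**.** *For bounded random variables, $X\preceq Y$ means that $\mathbb E\psi(X)\le\mathbb E\psi(Y)$ for every even convex $\psi$ with $\psi(0)=0$.*

This order compares all moments of order at least one, and all tail integrals $\mathbb E(|X|-t)_+$.

## 3 Proposed Characterization

**Problem Setting.** User $j\in[n]$ holds a histogram $H_j$ and reports $Z_j=H_j+\xi_j$. The coordinates of the noise vectors $\xi_j$ are independent $Lap(b)$ variables, with density $e^{-|x|/b}/(2b)$. Let $p_j$ be the density of $Z_j$. A single report protects $c$-neighbors with parameter $\epsilon=c/b$, and we assume $\epsilon\le1$. There is no restriction on $2/b$, the parameter for arbitrary pairs of histograms.

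A *shuffler* is a random pair $(\sigma,\Lambda)$ that is independent of the noise and has a fixed distribution. The permutation $\sigma$ places the report of user $\sigma(k)$ at position $k$. The variable $\Lambda$ is arbitrary side information, such as group memberships or timing leaks. The *uniform shuffler* has uniform $\sigma$ and no side information.

Fix a target user $i$. Every other user is independently *honest* with probability $\rho\in(0,1]$, and otherwise *colludes*. The server knows the other users' histograms. Its view $V_\rho$ consists of $\Lambda$, the sequence $\langle Z_{\sigma(1)},\dots,Z_{\sigma(n)}\rangle$, and the identity and position of each colluder. The usual shuffle model is $\rho=1$.

### 3.1 Privacy and Anonymity of a User

As in PUH, the guarantee is attached to one user in one dataset.

**Definition 4** (Per-User Privacy)**.** *Let $P$ be the law of $V_\rho$, and let $P'$ be its law when $H_i$ is replaced by a $c$-neighbor $H_i'$. The* privacy loss *is $X_\rho=\frac{dP'}{dP}(V_\rho)-1$, with $V_\rho\sim P$. Let $\epsilon^*_\rho(\delta)$ be the least $\epsilon'\ge0$ such that $P,P'$ are $(\epsilon',\delta)$-indistinguishable for all $c$-neighbors. Let $\chi^2_\rho$ be the supremum of $\mathbb EX_\rho^2$ over all $c$-neighbors.*

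**Definition 5** (Anonymity)**.** *Under the true dataset, let $m_k=\Pr[\sigma(k)=i\mid V_\rho]$, and let $m_*=m_{\sigma^{-1}(i)}$ be the weight of the correct position. Define*

$$A_\rho=\sum_{k}r_km_k,\qquad \alpha_\rho(\delta)=\min\{t\ge0:\ \mathbb E(|A_\rho|-t)_+\le\delta\},\qquad \kappa_\rho=\mathbb EA_\rho^2=\mathbb Em_* .$$

Definition 5 does not involve neighboring datasets. The *re-identification risk* $\kappa_\rho$ is the success probability of a server that samples its guess from the posterior.

**Key Idea.** Reports of distant users share almost no common component. Restricted to a short line segment, however, all their densities are nearly uniform. We use these restrictions as *local* privacy blankets. A small shift of $H_i$ can be reproduced by leaving the law of the segment unchanged and perturbing only the position within it. The server must then find the right segment, which is a re-identification problem. Conversely, a server can use colluders as a control group, and so turn re-identification into a distinguishing test.

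**Illustrative Example.** Suppose user $i$ is shuffled within a group of $K$ honest users with identical histograms. Then $A$ is an average of $K$ signs, and $\alpha(\delta)\le\sqrt{2\log(2/\delta)/K}$, the familiar amplification factor. If her report is always recognizable, then $A=\pm1$ and $\alpha(\delta)=1-\delta$. Our results cover everything between these two cases.

### 3.2 Privacy Analysis

**Theorem 1** (Amplification–Anonymity Equivalence)**.** *For every dataset, user and shuffler, every $\rho\in(0,1]$ and every $\eta\in(0,\frac12]$:*

*(a) $X_\rho\preceq \dfrac{35\,\epsilon}{\eta}\,A_{(1-\eta)\rho}$ for every $c$-neighbor;*

*(b) $X_{(1-\eta)\rho}\succeq \dfrac{\eta^2\epsilon}{1000}\,A_\rho$ for every heavy $c$-neighbor.*

*Consequently, for all $\delta\ge0$,*

$$\epsilon^*_\rho(C\epsilon\delta)\le C\epsilon\,\alpha_{\rho/2}(\delta)\qquad\text{and}\qquad \epsilon^*_{\rho/2}(\epsilon\delta/C)\ge\frac{\epsilon}{C}\,\alpha_\rho(\delta).\tag{1}$$

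Thus $\alpha$ is the user's amplification factor along her entire privacy curve. Any proof of anonymity under partial collusion yields amplification, and any re-identification attack yields an attack on DP. With $\rho=1$, part (a) is a guarantee in the usual model, since colluders appear only on its right-hand side.

For the uniform shuffler, the lower bound on the second moment needs no additional colluders.

**Theorem 2** (Re-Identification Theorem)**.** *For the uniform shuffler and every $\eta\in(0,\frac12]$,*

$$\frac{\epsilon^2}{1200}\,\kappa_\rho\ \le\ \chi^2_\rho\ \le\ \Big(\frac{35\,\epsilon}{\eta}\Big)^2\kappa_{(1-\eta)\rho}.$$

We next express anonymity directly in terms of the histograms. Define the random *crowd size*

$$K(b,\rho)=1+\sum_{j\ne i\text{ honest}}\frac{p_j(Z_i)}{p_i(Z_i)}=1+\sum_{j\neq i\text{ honest}}\exp\Big(\frac{\|\xi_i\|_1-\|\xi_i+H_i-H_j\|_1}{b}\Big).$$

A server that examines her report in isolation attributes it to her with posterior probability $1/K$. The real server is stronger, because it can match all reports to all users jointly. The next theorem bounds this advantage for each individual user.

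**Theorem 3** (Crowd Size Theorem)**.** *For the uniform shuffler and every $s>0$,*

$$\mathbb E\,K(b,\rho)^{-s}\ \le\ \mathbb E\,m_*^s\ \le\ \mathbb E\,K(b/2,\,1-e^{-\rho})^{-s}.\tag{2}$$

*Consequently,*

$$\frac{\epsilon^2}{C}\ \mathbb E\frac1{K(b,\rho)}\ \le\ \chi^2_\rho\ \le\ C\epsilon^2\ \mathbb E\frac1{K(b/2,\rho/2)},\tag{3}$$

*and for $\delta\in(0,1)$ and $q=\log(e/\delta)$,*

$$\epsilon^*_\rho(\delta)\le C\epsilon\sqrt{q\,\big\|1/K(b/2,\rho/2)\big\|_q}.\tag{4}$$

The lower bound in (3) holds for every way of permuting the reports, even a data-dependent one, because the server can reshuffle the honest reports uniformly.

The crowd size can be very different from what distances suggest. In the *specialist dataset*, user $i$ is uniform on $n$ bins, and each other user puts all her mass on a separate bin of her own. Any two users are at the maximum $\ell_1$ distance $2$.

**Theorem 4** (Optimality of the Factor Two)**.** *Consider the specialist dataset under the uniform shuffler, as $n\to\infty$.*

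*(a) For every $\theta\in[1,2)$ there is $b=\Theta(1/\log n)$ such that $\kappa_1\to1$, while $\mathbb E[1/K(b/\theta,\rho)]\to0$ for every fixed $\rho>0$. Hence $b/2$ cannot be replaced by $b/\theta$ in (2) or (3).*

*(b) For $b=3/\log n$ and $\log(e/\delta)\le n^{1/4}$, we have $\epsilon_1^*(\delta)=O\big(\epsilon\sqrt{\log(e/\delta)/n}\big)$.*

In part (b), a user who shares no bin with anyone gets the full $\sqrt n$ amplification. A bound that discounts the group size by $e^{\mathrm{diameter}/b}$, as in PUH, gives at best $n^{-1/6}$ in place of $n^{-1/2}$.

**Theorem 5** (The Amplified Parameter Cannot Be Estimated)**.** *Let $b=1/(2\log n)$ and $d\ge n^6$. There are two distributions over datasets such that, under the uniform shuffler:*

- *in the first, every user has $\chi^2_1\le C\epsilon^2/n$;*
- *in the second, with probability $1-o(1)$, every user has $\chi_1^2\ge\epsilon^2/C$;*
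- *no test that sees two independent labeled reports from every user distinguishes the two distributions with advantage more than $o(1)$.*

## 4 Discussion and Future Work

**Data-dependent groups.** Suppose groups are formed from an independent first copy $W$ of the histograms with budget $\epsilon_W$, as in PUH, and the second copy is shuffled within the groups. Change $H_i$ first in the second copy, applying Theorem 1 with $\Lambda=W$, and then in $W$. User $i$ obtains the guarantee

$$\big(\epsilon_W+C\epsilon\,\alpha_{1/2}(\delta),\ \ Ce^{\epsilon_W}\epsilon\delta\big).$$

Given $W$, inequality (2) applies with the sum in $K$ restricted to her group. Our results do not reduce the cost $\epsilon_W$.

**Other randomizers.** The proof of Theorem 1(a) uses only that the noise is additive, with a log-density that is $(1/b)$-Lipschitz in the norm defining neighbors. It therefore covers planar Laplace noise and $K$-norm noise. Some such assumption is necessary. If half of the other users always send $0$ and half always send $1$, then a user who sends a bit is anonymous, yet the counts reveal her bit.

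**Open questions.** We do not know whether the change from $\rho$ to $(1-\eta)\rho$ can be removed from Theorem 1. The two-sided description of the full curve in (1) uses the posterior, while the explicit bound (4) is one-sided. An explicit two-sided formula for all $\delta$ remains open. Our constants are not optimized for numerical accounting.

## References

*Per-User Histograms In the Shuffle Model.* Manuscript. Cited as PUH.

Shipra Agrawal, Yichuan Ding, Amin Saberi, and Yinyu Ye. Price of correlations in stochastic optimization. *Operations Research*, 60(1), 2012.

Victor Balcer, Albert Cheu, Matthew Joseph, and Jieming Mao. Connecting robust shuffle privacy and pan-privacy. In *SODA*, 2021.

Borja Balle, James Bell, Adrià Gascón, and Kobbi Nissim. The privacy blanket of the shuffle model. In *CRYPTO*, 2019.

R. B. Bapat. Multinomial probabilities, permanents and a conjecture of Karlin and Rinott. *Proceedings of the AMS*, 102(3), 1988.

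Albert Cheu, Adam Smith, Jonathan Ullman, David Zeber, and Maxim Zhilyaev. Distributed differential privacy via shuffling. In *EUROCRYPT*, 2019.

Jian Ding, Yihong Wu, Jiaming Xu, and Dana Yang. The planted matching problem: Sharp threshold and infinite-order phase transition. *Probability Theory and Related Fields*, 2023.

Úlfar Erlingsson, Vitaly Feldman, Ilya Mironov, Ananth Raghunathan, Kunal Talwar, and Abhradeep Thakurta. Amplification by shuffling: From local to central differential privacy via anonymity. In *SODA*, 2019.

Vitaly Feldman, Audra McMillan, and Kunal Talwar. Hiding among the clones: A simple and nearly optimal analysis of privacy amplification by shuffling. In *FOCS 2021*, 2022.

Johannes Gehrke, Michael Hay, Edward Lui, and Rafael Pass. Crowd-blending privacy. In *CRYPTO*, 2012.

Yanjun Han and Jonathan Niles-Weed. Approximate independence of permutation mixtures. arXiv:2408.09341, 2024.

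Fragkiskos Koufogiannis, Shuo Han, and George J. Pappas. Gradual release of sensitive data under differential privacy. *Journal of Privacy and Confidentiality*, 7(2), 2016.

Ninghui Li, Wahbeh Qardaji, and Dong Su. On sampling, anonymization, and differential privacy or, k-anonymization meets differential privacy. In *ASIACCS*, 2012.

Andrei Serjantov and George Danezis. Towards an information theoretic metric for anonymity. In *PET*, 2002.

Alex Shvets. Fixed-composition shuffle asymptotics in the full-support Gaussian regime. arXiv:2602.09029, 2026.

Pengcheng Su, Haibo Cheng, and Ping Wang. Bayesian advantage of re-identification attack in the shuffle model. arXiv:2511.03213, 2025a.

Pengcheng Su, Haibo Cheng, and Ping Wang. Mutual information bounds in the shuffle model. arXiv:2511.15051, 2025b.

Shun Takagi and Seng Pei Liew. Analysis of shuffling beyond pure local differential privacy. arXiv:2601.19154, 2026.

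J. H. van Lint. Notes on Egoritsjev's proof of the van der Waerden conjecture. *Linear Algebra and its Applications*, 39, 1981.

Shaowei Wang et al. Privacy amplification via shuffling: Unified, simplified, and tightened. arXiv:2304.05007, 2023.

## A Related Work

Most amplification theorems extract a common component from the reports, either a blanket (Balle et al., 2019) or clones of the target (Feldman et al., 2022). Wang et al. (2023) give bounds for metric privacy, and Takagi & Liew (2026) give asymptotic bounds beyond pure local DP. These works address the worst dataset. For a fixed dataset, Shvets (2026) finds the exact asymptotic constant when inputs are binary and the output alphabet is fixed and finite. Han & Niles-Weed (2024) compare shuffled reports with i.i.d. reports through a global divergence. Our collusion model is a randomized form of robust shuffle privacy (Balcer et al., 2021).

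Measuring anonymity by a posterior goes back to Serjantov & Danezis (2002). Li et al. (2012) and Gehrke et al. (2012) show that hiding in a crowd gives DP when the population is first subsampled. The closest work on re-identification is Su et al. (2025a). They compute the optimal attack when all other reports are identically distributed, and they bound its success by $e^{\epsilon_0}/n$ for $\epsilon_0$-local DP. They observe that the same decompositions bound both re-identification and privacy loss. Theorem 1 instead bounds each of these quantities by the other, on every dataset.

Our proofs use several known ideas. The local blanket adapts the blanket of Balle et al. (2019), and the symmetrization in Lemma 6 is standard. The positive semidefiniteness in Appendix C is a fact of Bapat (1988), which we reprove. Su et al. (2025b) also use transpositions to compare positions. Step 2 of Appendix D resembles the correlation gap of Agrawal et al. (2012), and Step 3 resembles the Laplace couplings of Koufogiannis et al. (2016). Counting cycles with Bhattacharyya coefficients is standard for planted matchings (Ding et al., 2023).

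## B Proof of Theorem 1

Let $u=H_i'-H_i$, $p_i'(z)=p_i(z-u)$ and $g=p_i'/p_i-1$. Write $g_k=g(Z_{\sigma(k)})$. By Bayes' rule,

$$X_\rho=\mathbb E[g(Z_i)\mid V_\rho]=\sum_km_kg_k .$$

Below, $\psi$ is even and convex with $\psi(0)=0$. We use four elementary facts.

**(F1)** By Jensen's inequality, $\mathbb E[Y\mid\mathcal G]\preceq Y$ and $\sum_k r_k\mathbb E[a_k\mid \mathcal G]\preceq\sum_k r_ka_k$. Hence post-processing a view decreases its privacy loss in the order $\preceq$. In particular $X_\rho\preceq X_{\rho'}$ for $\rho'\le\rho$, since the server can forget colluders at random.

**(F2)** If the $h_k$ are independent with mean zero, and $|h_k|\le|a_k|$ for constants $a_k$, then $\sum_kh_k\preceq\sum_kr_ka_k$. To see this, replace one variable at a time, bounding a convex function on $[-|a_k|,|a_k|]$ by its chord.

**(F3)** The function $\ell\mapsto\ell\,\psi(x/\ell)$ is nonincreasing on $\ell>0$.

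**(F4)** If $\mathbb E(|X|-t)_+\le\delta$, then $P,P'$ are $(2t,e\delta)$-indistinguishable. If they are $(t,\delta)$-indistinguishable and $t\le1$, then $\mathbb E(|X|-2t)_+\le2\delta$. Both claims follow because the least $\delta$ for a given $\epsilon'$ is

$$\max\Big\{\mathbb E\big(X-(e^{\epsilon'}-1)\big)_+,\ \ e^{\epsilon'}\,\mathbb E\big(-X-(1-e^{-\epsilon'})\big)_+\Big\}.$$

For $\epsilon'\le1$ both thresholds lie in $[\epsilon'/2,2\epsilon']$. For $\epsilon'\ge1\ge\epsilon$ the expression is zero.

### B.1 Anonymity implies privacy

*Step 1: local blankets.* Put $\tau=(\eta/\epsilon)u$, so that $\|\tau\|_1\le\eta b$. On a segment $\{y+s\tau:s\in[0,1]\}$, every $p_j$ varies by a factor of at most $e^\eta$.

Generate $Z_j=Y_j+S_j\tau$ as follows. Draw $Y_j$ from the density $q_j(y)=\int_0^1p_j(y+s\tau)\,ds$. Given $Y_j=y$, draw $S_j\in[0,1]$ from the density $p_j(y+s\tau)/q_j(y)$. Then $Z_j$ has density $p_j$.

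The conditional density of $S_j$ is at least $e^{-\eta}\ge1-\eta$. We may therefore introduce independent flags $B_j\sim\mathrm{Bernoulli}(1-\eta)$, independent of all the $Y$'s, such that $S_j$ is uniform given $Y_j$ and $B_j=1$.

*Step 2: moving the change inside the segments.* Define

$$\bar p(z)=\int_0^1p_i(z-tu)\,dt,\qquad\omega(s)=6s(1-s),\qquad D(y,s)=-\frac\epsilon\eta\,\frac{\partial}{\partial s}\big[\omega(s)\,\bar p(y+s\tau)\big].$$

The derivative of $\bar p$ along $u$ is $p_i-p_i'$. Hence, with $z=y+s\tau$,

$$D(y,s)=\omega(s)\,(p_i'-p_i)(z)-\frac\epsilon\eta\,\omega'(s)\,\bar p(z).$$

Since $\omega(0)=\omega(1)=0$ and $\int_0^1\omega=1$,

$$\int_0^1D(y,s)\,ds=0,\qquad\int_0^1D(z-s\tau,s)\,ds=p_i'(z)-p_i(z).\tag{5}$$

We have $|p_i'-p_i|\le(e^\epsilon-1)p_i$ and $\epsilon\bar p\le(e^\epsilon-1)p_i$. Also $\omega+|\omega'|/\eta\le6/\eta$ and $p_i(z)\le e^\eta q_i(y)$. Therefore $h(y,s)=D(y,s)/((1-\eta)q_i(y))$ satisfies

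$$|h|\le\frac{6e^\eta(e^\epsilon-1)}{\eta(1-\eta)}\le\frac{35\,\epsilon}{\eta}.$$

The second identity in (5) gives $\mathbb E[B_ih(Y_i,S_i)\mid Z_i]=g(Z_i)$. The view depends on $(Y_i,S_i,B_i)$ only through $Z_i$, so

$$X_\rho=\mathbb E[B_i\,h(Y_i,S_i)\mid V_\rho].$$

*Step 3: revealing the segments.* Call a user $j\ne i$ *exposed* if she colludes or $B_j=0$. Let $\mathcal F$ consist of $\Lambda$, the sequence $\langle Y_{\sigma(k)}\rangle_k$, and the identities and positions of the exposed users. Put $\tilde m_k=\Pr[\sigma(k)=i\mid\mathcal F]$.

Now also reveal $B_i$, the set of colluders, and the sequence $\langle S_{\sigma(k)}\rangle_k$. Together with $\mathcal F$, this determines $V_\rho$. The flag $B_i$ is independent of $(\mathcal F,\sigma)$. Given $\mathcal F$, $\sigma$ and $B_i=1$, the values $S_{\sigma(k)}$ at unexposed positions are independent and uniform. The remaining new data concern only exposed users, whose positions are in $\mathcal F$. So the conditional law of the new data does not depend on $\sigma$, and on $\{B_i=1\}$ the posterior is still $\tilde m$.

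By (F1), and then by (F2) with the first identity in (5),

$$X_\rho\ \preceq\ B_i\sum_k\tilde m_k\,h(Y_{\sigma(k)},S_{\sigma(k)})\ \preceq\ \frac{35\,\epsilon}{\eta}\sum_kr_k\tilde m_k .$$

*Step 4: segments are at least as anonymous as reports.* Each $j\ne i$ is unexposed with probability $(1-\eta)\rho$, independently of the other users, the $Y$'s and the shuffler. Moreover, $q_j$ is the density of $Z_j-S\tau$ for an independent uniform $S\in[0,1]$.

Thus $(\mathcal F,\sigma)$ has the same law as $(V',\sigma)$, where $V'$ is obtained from $V_{(1-\eta)\rho}$ by subtracting an independent copy of $S\tau$ at each position. The posterior given $V'$ is a conditional expectation of the posterior given $V_{(1-\eta)\rho}$. By (F1), $\sum_kr_k\tilde m_k\preceq A_{(1-\eta)\rho}$. This proves (a). □

### B.2 Privacy implies anonymity

Let $N_\rho=\sum_kr_km_kg_k$, computed from $V_\rho$.

**Lemma 6.** *For $\theta\in(0,1)$, $X_{\theta\rho}\succeq\theta(1-\theta)N_\rho$.*

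*Proof.* Select colluders in two rounds. In the first, each $j\neq i$ colludes with probability $1-\rho$. In the second, each remaining $j\ne i$ colludes with probability $1-\theta$. A server holding $V_{\theta\rho}$ can simulate this division with its own coins.

Set $U_k=0$ at the positions of second-round colluders and $U_k=1$ at honest positions. At the positions of first-round colluders, draw $U_k\sim\mathrm{Bernoulli}(\theta)$ independently. Forgetting the identities of the second-round colluders yields $(V_\rho,U)$, a post-processing of $V_{\theta\rho}$.

Let $\nu$ be the product Bernoulli$(\theta)$ law. Given $V_\rho$ and $\sigma$, the vector $U$ has density $U_{\sigma^{-1}(i)}/\theta$ with respect to $\nu$. With respect to $P\otimes\nu$, the densities of $(V_\rho,U)$ under the two datasets are therefore $\ell$ and $\ell+x$, where

$$\ell=\frac1\theta\sum_km_kU_k\le\frac1\theta,\qquad x=\frac1\theta\sum_km_kg_kU_k .$$

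Note that $x=0$ whenever $\ell=0$. By (F1) and (F3),

$$\mathbb E\psi(X_{\theta\rho})\ge\mathbb E_{P\otimes\nu}[\ell\,\psi(x/\ell)]\ge\mathbb E_{P\otimes\nu}\,\psi\Big(\sum_km_kg_kU_k\Big).$$

Let $U'\sim\nu$ be independent. Since $\psi$ is even and convex, the last expression is at least $\mathbb E\psi\big(\frac12\sum_km_kg_k(U_k-U_k')\big)$. The difference $U_k-U_k'$ has the law of $r_k|U_k-U_k'|$, and $\mathbb E|U_k-U_k'|=2\theta(1-\theta)$. Applying (F1) finishes the proof. □

For a heavy neighbor, fix a bin $a$ with $c/2\le|u_a|\le b$, and put $o=H_i[a]$. The $a$-th factor of $p_i'(z)/p_i(z)$ equals $e^{u_a/b}$ when $z_a-o\in[b,2b]$. It equals $e^{-u_a/b}$ when $z_a-o\in[-2b,-b]$. So for each value of the other coordinates, $|\log(p_i'/p_i)|\ge\epsilon/2$ on at least one of these two intervals. Choose the first such interval, and let $\Gamma\subset\mathbb R^d$ be the resulting set. Then

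$$|g|\ge1-e^{-\epsilon/2}\ge\epsilon/3\quad\text{on }\Gamma.\tag{6}$$

**Lemma 7.** *For a heavy neighbor and $\eta\in(0,\frac12]$, $N_{(1-\eta)\rho}\succeq\frac{\eta\epsilon}{120}A_\rho$.*

*Proof.* Let $Q$ be the following random map. If $z\in\Gamma$, then with probability $\eta/3$ it redraws $z_a$ from $o+Lap(b)$. Otherwise it leaves $z$ unchanged.

Let $f_j$ be the $a$-th marginal of $p_j$. Each of the two intervals has $f_j$-mass at most $(e^2-e)\,b f_j(o)$. Furthermore,

$$f_j(z_a)\ge f_j(o)e^{-|z_a-o|/b}=2bf_j(o)f_i(z_a).$$

The redrawn part of $Q(Z_j)$ therefore has density at most $\frac\eta3\cdot\frac{e^2-e}{2}\,p_j\le\eta p_j$. Hence the density $\hat p_j$ of $Q(Z_j)$ is at most $(1+\eta)p_j$. For $j=i$, the redrawn part has density exactly $\gamma p_i$, where $\gamma=\eta(e^{-1}-e^{-2})/6$.

From $V_{(1-\eta)\rho}$, the server builds a view $\hat V$. It divides the colluders into two rounds as in Lemma 6, with $\theta=1-\eta$, and applies $Q$ independently at every honest position. For each second-round colluder $j$, it forgets her identity and replaces her report by a sample from

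$$\big(p_j-(1-\eta)\hat p_j\big)/\eta ,$$

which is a probability density. Every user $j\ne i$ outside the first round now has a report with density $p_j$. Thus $(\hat V,\sigma)$ is distributed as $(V_\rho,\sigma)$, except that the report of user $i$ has density $\hat p_i$.

It follows that the law of $\hat V$ has a density $\ell\le1+\eta\le3/2$ with respect to the law of $V_\rho$. Let $E$ be the event that the report of user $i$ was redrawn. Restricted to $E$, the law of $(\hat V,\sigma)$ is $\gamma$ times the law of $(V_\rho,\sigma)$. Hence

$$\Pr[\sigma(k)=i,\ E\mid\hat V]=\gamma\,m_k(\hat V)/\ell(\hat V),$$

where $m_k(\cdot)$ is the posterior function for $V_\rho$.

Let $m'$ be the posterior given $V_{(1-\eta)\rho}$, and let $R_k$ indicate that $Q$ redrew position $k$. The probability above is also $\mathbb E[m_k'R_k\mid\hat V]$. By (6), $\frac\epsilon3R_k\le|g_k|$. Using (F2), (F1) and (F3) in turn,

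$$\mathbb E\psi(N_{(1-\eta)\rho})\ge\mathbb E\psi\Big(\frac\epsilon3\sum_kr_km_k'R_k\Big)\ge\mathbb E\Big[\ell(V_\rho)\,\psi\Big(\frac{\epsilon\gamma A_\rho}{3\,\ell(V_\rho)}\Big)\Big]\ge\mathbb E\psi\Big(\frac{2\epsilon\gamma}9A_\rho\Big).$$

Finally, $2\gamma/9\ge\eta/120$. □

To prove (b), apply Lemma 7 with $\eta/2$, and then Lemma 6 with $\theta=1-\eta/2$. We have $\theta^2\ge1-\eta$ and $\theta(1-\theta)\ge\eta/4$. Therefore

$$X_{(1-\eta)\rho}\succeq X_{\theta^2\rho}\succeq\frac\eta4N_{\theta\rho}\succeq\frac{\eta^2\epsilon}{960}A_\rho .$$

For (1), take $\eta=1/2$. With $t=\alpha_{\rho/2}(\delta)$, part (a) gives $\mathbb E(|X_\rho|-70\epsilon t)_+\le70\epsilon\delta$, and (F4) gives the first inequality.

For the second, put $c_0=\epsilon/4000$ and $t=\epsilon^*_{\rho/2}(c_0\delta/2)\le1$. By (b) and (F4), $\mathbb E(c_0|A_\rho|-2t)_+\le c_0\delta$. Hence $t\ge c_0\alpha_\rho(\delta)/2$. □

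## C Proof of Theorem 2

*Proof.* The upper bound is Theorem 1(a) with $\psi(x)=x^2$. For the lower bound we use Alexandrov's inequality (see van Lint, 1981): if $a_3,\dots,a_{n'}\in\mathbb R^{n'}$ have positive entries and $\Phi(x,y)=\operatorname{per}(x,y,a_3,\dots,a_{n'})$, then

$$\Phi(x,y)^2\ge\Phi(x,x)\,\Phi(y,y)\quad\text{for all positive }x\text{ and all real }y .$$

*Step 1: $1/\Phi$ is a positive semidefinite kernel on positive vectors.* Fix a positive $w$ with $\Phi(w,w)=1$. By Alexandrov's inequality, the bilinear form $\Psi(x,y)=\Phi(x,w)\Phi(y,w)-\Phi(x,y)$ is positive semidefinite.

For positive $x$, put $\bar x=x/\Phi(x,w)$. Then $\Psi(\bar x,\bar x)=1-\Phi(\bar x,\bar x)<1$, so $|\Psi(\bar x,\bar y)|<1$ by Cauchy–Schwarz. Therefore

$$\frac1{\Phi(x,y)}=\frac1{\Phi(x,w)\Phi(y,w)}\sum_{t\ge0}\Psi(\bar x,\bar y)^t .$$

Every term is positive semidefinite by the Schur product theorem.

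*Step 2: the cross terms of $\mathbb EX_\rho^2$ are nonnegative.* Condition on the colluders and discard their reports. The remaining $n'$ reports have density $F(z)/n'!$, where $F=\operatorname{per}(p_j(z_k))_{j,k}$. Also $m_k=p_i(z_k)G_k/F$, where $G_k$ is the permanent with row $i$ and column $k$ deleted.

Take $k\ne l$ and fix all reports except $z_k,z_l$. Write $\mathbf p(z)=(p_j(z))_j$. Then $F=\Phi(\mathbf p(z_k),\mathbf p(z_l))$ for a form $\Phi$ as above. Moreover $G_k=G(z_l)$ and $G_l=G(z_k)$ for one function $G$. With $f=(p_i'-p_i)G$,

$$F\cdot m_kg_k\,m_lg_l=\frac{f(z_k)f(z_l)}{\Phi(\mathbf p(z_k),\mathbf p(z_l))}.$$

By Step 1 and Riemann sums, its integral over $J\times J$ is nonnegative for every box $J\subset\mathbb R^d$. Its absolute value is at most $4F$, so dominated convergence gives $\mathbb E[m_kg_km_lg_l]\ge0$. Hence

$$\mathbb EX_\rho^2\ge\mathbb E\sum_km_k^2g_k^2=\mathbb E\big[m_*\,g(Z_i)^2\big].$$

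*Step 3: the set $\Gamma$ carries a constant share of $\kappa_\rho$.* Take a heavy neighbor. Fix the other users' reports and all coordinates of $Z_i=z$ except $z_a=o+x$. Then $m_*=c_ip_i(z)/\sum_jc_jp_j(z)$ for constants $c_j>0$. The function $\varphi(x)=p_i(z)m_*$ therefore satisfies

$$\varphi(0)e^{-3|x|/b}\le\varphi(x)\le\varphi(0)e^{-|x|/b}.$$

Each of $[b,2b]$ and $[-2b,-b]$ thus carries at least a fraction $(e^{-3}-e^{-6})/6\ge1/128$ of $\int\varphi$. By (6), $\mathbb EX_\rho^2\ge(\epsilon/3)^2\kappa_\rho/128\ge\epsilon^2\kappa_\rho/1200$. □

## D Proof of Theorem 3

*Proof.* For the lower bound in (2), condition on the colluders and their positions. Let $\lambda$ be the sum of $p_j$ over the $n'$ honest users, including $i$. The report at an honest position $k$ has density $\lambda/n'$, and $\mathbb E[m_k\mid Z_{\sigma(k)}=z]=p_i(z)/\lambda(z)$. By Jensen's inequality,

$$\mathbb Em_*^s=\mathbb E\sum_km_k^{s+1}\ge\mathbb E\int\lambda\,(p_i/\lambda)^{s+1}=\mathbb E\,K(b,\rho)^{-s}.$$

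The upper bound takes three steps. Sums over $j$ range over the honest users other than $i$ unless stated otherwise. Put $L_j(\xi)=p_j(H_i+\xi)/p_i(H_i+\xi)$.

*Step 1: transpositions.* Define

$$K^{\rm sw}=1+\sum_j\frac{p_j(Z_i)\,p_i(Z_j)}{p_i(Z_i)\,p_j(Z_j)}=1+\sum_jL_j(\xi_i)\,L_j(-\xi_j),$$

where the second equality uses the symmetry of the noise. The $j$-th term is the factor by which the likelihood of the true assignment changes when users $i$ and $j$ exchange positions.

Every assignment that does not put $i$ at position $k$ arises by such an exchange from exactly one assignment that does. Summing likelihoods gives

$$1/m_k=\mathbb E[K^{\rm sw}\mid V_\rho,\ \sigma(k)=i].$$

By Jensen's inequality, $\mathbb Em_*^s\le\mathbb E(K^{\rm sw})^{-s}$.

*Step 2: replacing the independent noises by a common one.* Let $\xi'$ be an independent copy of $\xi_i$. Let $K^{(2)}=1+\sum_jL_j(\xi_i)L_j(\xi')$, where users are now honest with probability $\rho'=1-e^{-\rho}$.

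Condition on $\xi_i$ and fix $t>0$. Put $a_j=1-\exp(-tL_j(\xi_i)L_j(\xi'))\in[0,1]$. By convexity, $e^{-\rho a}\le1-\rho'a$ on $[0,1]$. With products and sums over all $j\ne i$,

$$\mathbb Ee^{-t(K^{\rm sw}-1)}=\prod_j(1-\rho\,\mathbb Ea_j)\le e^{-\rho\sum_j\mathbb Ea_j}\le\mathbb Ee^{-\rho\sum_ja_j}\le\mathbb E\prod_j(1-\rho'a_j)=\mathbb Ee^{-t(K^{(2)}-1)}.$$

The function $x^{-s}$ is a positive multiple of $\int_0^\infty t^{s-1}e^{-tx}\,dt$. Hence $\mathbb E(K^{\rm sw})^{-s}\le\mathbb E(K^{(2)})^{-s}$.

*Step 3: two reports from one with half the noise.* Let $x,y$ be independent $Lap(b)$ scalars, and put $\mu=(x+y)/2$ and $w=|x-y|/2$. Given $x-y$, the density of $\mu$ is proportional to $\exp(-2(|\mu|-w)_+/b)$. Direct integration shows that this function is the convolution of $e^{-2|\mu|/b}$ with the positive measure

$$b^{-1}\mathbf 1_{[-w,w]}(t)\,dt+\tfrac12(\delta_w+\delta_{-w}),$$

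where $\delta_{\pm w}$ are point masses. So $(x,y)$ has the law of $(\zeta+v,\zeta+v')$, with $\zeta\sim Lap(b/2)$ independent of $(v,v')$.

Apply this in every bin. Two independent reports at scale $b$ are then a post-processing of one report at scale $b/2$, by a map that does not depend on the user. Their likelihood ratio $L_j(\xi_i)L_j(\xi')$ is therefore a conditional expectation of the likelihood ratio at scale $b/2$. By Jensen's inequality, $\mathbb E(K^{(2)})^{-s}\le\mathbb EK(b/2,\rho')^{-s}$. This proves (2).

Inequality (3) follows from (2) and Theorem 2 with $\eta=1/4$, because $1-e^{-3\rho/4}\ge\rho/2$.

For (4), Jensen's inequality gives $(\sum_km_k^2)^q\le\sum_km_k^{q+1}$. Khintchine's inequality states that $\|\sum_k r_ka_k\|_{2q}\le(2q\sum_ka_k^2)^{1/2}$ for constants $a_k$. Together they give $\|A\|_{2q}\le\sqrt{2q\|m_*\|_q}$. By Theorem 1(a) with $\eta=1/4$ and by (2),

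$$\|X_\rho\|_{2q}\le140\,\epsilon\sqrt{2q\,\|1/K(b/2,\rho/2)\|_q}.$$

Since $|X_\rho|\le e-1$, Markov's inequality gives $\mathbb E(|X_\rho|-e\|X_\rho\|_{2q})_+\le(e-1)e^{-2q}\le\delta/e$. Now apply (F4). □

## E Proof of Theorem 4

*Proof.* Write $b=1/t$. We first bound the re-identification risk when $\rho=1$.

Sample an assignment from the posterior, and let $\pi(j)$ be the user to whom it attributes $Z_j$. Given the reports, $\pi$ has probability proportional to $\prod_jp_{\pi(j)}(Z_j)$. Also $1-\kappa_1=\Pr[\pi(i)\ne i]$.

For a cycle $\gamma$, let $R_\gamma=\prod_{j\in\gamma}p_{\gamma(j)}(Z_j)/p_j(Z_j)$. Replacing $\gamma$ by fixed points is injective on the permutations that contain it. So $\pi$ contains $\gamma$ with conditional probability at most $\min(1,R_\gamma)\le\sqrt{R_\gamma}$. Furthermore,

$$\mathbb E\sqrt{R_\gamma}=\prod_{j\in\gamma}\int\sqrt{p_j\,p_{\gamma(j)}}.$$

Each integral factors over the bins. A bin in which the two histograms differ by $1$ contributes $\beta=(1+t/2)e^{-t/2}$, and every other bin contributes at most $1$. A cycle through $i$ and $l$ specialists therefore has $\mathbb E\sqrt{R_\gamma}\le\beta^{2l}$. There are at most $n^l$ such cycles, so

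$$1-\kappa_1\le\sum_{l\ge1}(n\beta^2)^l.\tag{7}$$

Next consider the crowd size at noise scale $1/T$, where $T=O(\log n)$. It equals

$$1+M\sum_{j\ne i\text{ honest}}e^{|\zeta_j|-|\zeta_j-T|},$$

where the $\zeta_j$ are independent $Lap(1)$ variables and $M$ is the common factor from the $n$ bins of user $i$. The variable $\log M$ is a sum of $n$ independent terms. Each has absolute value at most $T/n$ and mean at least $-T^2/(2n^2)$. By Hoeffding's lemma,

$$\|1/M\|_q\le e^{(q+1)T^2/(2n)}=O(1)\quad\text{for }1\le q\le n^{1/4}.$$

(a) Choose $\theta/2<\nu'<\nu<1$ and $t=(\log n)/\nu$. Then $n\beta^2\to0$, so $\kappa_1\to1$ by (7). By Theorem 2, $\chi^2_1\ge\epsilon^2/C$.

Now take $T=\theta t$. With probability tending to one, some honest $j$ has $\zeta_j\ge\nu't$. Her term is at least $\exp(t\min\{2\nu'-\theta,\theta\})$, which tends to infinity. So $K(b/\theta,\rho)\to\infty$ in probability. Since $K\ge1$, we get $\mathbb E[1/K(b/\theta,\rho)]\to0$.

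(b) Take $T=2t=\frac23\log n$. Each summand has mean $1$ and is at most $n^{2/3}$. When users are honest with probability $1/2$, the Chernoff bound shows that the sum is at least $n/8$ except with probability $e^{-\Omega(n^{1/3})}$. Thus $\|1/K(b/2,1/2)\|_q=O(1/n)$ for $1\le q\le n^{1/4}$, and (4) gives the claim. □

## F Proof of Theorem 5

*Proof.* Write $t=1/b=2\log n$.

In the first distribution, every histogram is uniform on the $d$ bins. Then $K(b/2,1/2)=1+\mathrm{Bin}(n-1,1/2)$, and (3) gives $\chi_1^2\le C\epsilon^2/n$.

In the second, each user puts all her mass on an independent, uniformly random bin. These bins are distinct with probability at least $1-n^2/d$. In that case (7) applies to every user, with $n\beta^2=(1+\log n)^2/n\to0$. Theorem 2 then gives $\chi^2_1\ge\epsilon^2/C$.

By Step 3 of Appendix D, it suffices to consider tests that see one labeled report per user at scale $1/T$, where $T=2t$. We compare both distributions with reports consisting of pure noise.

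In the first case, the KL divergence per user is at most $T^2/(2d)$. In the second case, the likelihood ratio of one report is an average of $d$ independent variables with mean $1$, each at most $e^T=n^4$. Its variance is at most $n^4/d$, and so is the KL divergence.

Over all $n$ users, both divergences are $O(1/n)$. Pinsker's inequality and the triangle inequality show that the two laws of the labeled reports are at total variation distance $o(1)$. □
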